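# Personalized PageRank to a Target Node for Small Teleport Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a target node in a directed graph, we want its personalized PageRank from every source, with additive error $\epsilon$. Let the graph have $n$ nodes, $m$ edges and average degree $d=m/n$, and let $\alpha$ be the teleport probability. Lofgren and Goel solved this problem in time $O(d/(\alpha\epsilon))$ on average over the targets.

We give a randomized algorithm, correct with high probability, whose expected time on a uniformly random target is $\tilde O((d+1/\alpha)/\epsilon)$. Without preprocessing, this dependence on $d$, $\alpha$ and $\epsilon$ is optimal up to logarithmic factors, for $d\ge2$, $\alpha\le1/2$ and $\epsilon\le1/20$.

We then get below the lower bound with a small index. It has expected size $\tilde O(m)$, takes expected time $\tilde O(m/\alpha)$ to build, and does not depend on $\epsilon$. It reduces the average query time to $\tilde O(\sqrt d/\epsilon)$, in which $1/\alpha$ appears only inside logarithms.

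## 1. Note on Related Work

The result we improve is Theorem 2 of Lofgren and Goel [15]. For constant $\alpha$, their bound is known to be optimal in the adjacency-list model [4], and it can be lowered to $\tilde O(\sqrt d/\epsilon)$ if the lists are sorted in advance [17]. On directed graphs, both running times are multiplied by $1/\alpha$. This paper determines how much of that factor is necessary. For constant $\alpha$, our upper bounds match the known ones up to logarithms.

## 2. Introduction

The personalized PageRank $\pi(u,v)$ is the probability that a random walk from $u$, which stops with probability $\alpha$ at each step, ends at $v$. The values $\pi(u,v)$ for a fixed target $v$ show where the rank of $v$ comes from. They are used in spam detection and as one half of bidirectional estimators [2, 14].

An average target has at most $1/\epsilon$ sources with $\pi(u,v)\ge\epsilon$. If we knew these nodes, one linear system on them would give the answer. The difficulty is to find them. A node may appear to have value $\alpha\epsilon$ and really have value $\epsilon$, because a walk can return to it $1/\alpha$ times. The algorithm of [15] therefore expands nodes down to the threshold $\alpha\epsilon$.

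Our algorithm works in $O(\log(1/\epsilon))$ rounds. Each round uses random walks to locate the nodes whose current error is close to the maximum, and then solves a linear system on the nodes located so far. This halves the error. The walks are needed only to constant accuracy, and we give two ways to obtain them cheaply.

Our results are as follows. The upper bounds hold on every directed graph without dead ends. They are expected times for a uniformly random target, and for each target all estimates are correct with probability at least $1-1/n$.

- In Section 6 we obtain time
$$\tilde O\left(\frac1\epsilon\left(d+\frac1\alpha\right)\right)$$
with no preprocessing. Up to logarithms, this is faster than [15] by a factor of $\min\{d,1/\alpha\}$.

- In Section 7 we build, for any $1\le K\le d$, an index of expected size $\tilde O(nK)$ in expected time $\tilde O(nK/\alpha)$. It answers queries of any accuracy, chosen independently of the index, in time
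$$\tilde O\left(\frac{d}{\sqrt K\,\epsilon}\right).$$
Thus $\tilde O(n)$ extra words remove the factor $1/\alpha$ from the bound of [15], and $\tilde O(m)$ words remove it from the bound of [17].

- In Section 8 we show that both terms of the first bound are necessary, up to logarithms, when $d\ge2$, $\alpha\le1/2$ and $\epsilon\le1/20$. The hard graphs have $\mathrm{poly}(d/(\alpha\epsilon))$ nodes.

- In the appendix we allow only the sorted lists of [17] and obtain time $\tilde O((\sqrt{d/\alpha}+1/\alpha)/\epsilon)$, in place of $\tilde O(\sqrt d/(\alpha\epsilon))$.

Unlike the algorithm of [15], ours are randomized and call a nearly linear time solver. The results are theoretical, and we report no experiments.

## 3. Related Work

Backward propagation from a target is due to Andersen et al. [2] and, independently, to Lofgren and Goel [15]. For constant $\alpha$, Wang, Wei, Wen and Yang [18] gave a tight worst-case analysis, and Bertram et al. [4] gave tight average-case bounds. Randomized backward search [17] needs in-neighbor lists sorted by out-degree. Its average time is $\tilde O(\sqrt d/(\alpha\epsilon))$ when the factor $1/\alpha$ in its Lemma 4.5 is kept.

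On undirected graphs, our problem reduces to a single-source problem by reversibility. There the factor $1/\alpha$ was recently lowered to $1/\sqrt\alpha$ [8, 20], and then removed at a subpolynomial cost [12]. Theorem 4 shows that neither improvement extends to our problem on directed graphs. Solving linear systems on a growing set of nodes is the approach of [8, 12]. We differ in how the set is grown.

Several other ingredients are borrowed. Correcting a backward computation by random walks comes from bidirectional estimation [14]. Liao et al. [13] estimate personalized PageRank, including to a target, by sampling whole spanning forests. We sample a single tree of a forest, by the classical method of deciding edges one at a time [11]. The new step is a cheap way to make each decision (Lemma 2).

Stored walks appear in [3, 10], and walks are joined from shorter pieces in [3, 9]. Our index cuts the pieces at random levels, as in a skip list [16], so that a complete walk from every node fits in $\tilde O(n)$ space.

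## 4. Preliminaries

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and no parallel edges, and let $\alpha,\epsilon\in(0,1)$. Self-loops are allowed. As in [15], every node has an out-neighbor. We write $\mathrm{OUT}(u)$ and $\mathrm{IN}(u)$ for the neighbor sets, and
$$\mathrm{vol}(S)=\sum_{u\in S}\bigl(1+|\mathrm{IN}(u)|\bigr).$$

An algorithm knows $n$ and $m$. One query returns a node's in-degree, its out-degree, or one entry of one of its two lists. Arithmetic on reals and sampling a uniform or geometric variable take unit time. Sets and sparse vectors are kept in search trees. The notation $\tilde O$ hides factors polylogarithmic in $n/(\alpha\epsilon)$. An output is a sparse vector, and it is *correct* if it is within $\epsilon$ of $\pi(u,v)$ at every $u\in V$.

A *walk* stops with probability $\alpha$ at each step and otherwise moves to a uniform out-neighbor. Since $\sum_v\pi(u,v)=1$, any weights $c(u)$ satisfy
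$$\frac1n\sum_v\sum_u c(u)\,\pi(u,v)=\frac1n\sum_u c(u).\tag{1}$$
This is the averaging argument of [15].

We use two published results. The first is Theorem 2 of [1], with the solver of [6, 7] as its subroutine.

**Fact 1.** *Let $B$ be a nonnegative $k\times k$ matrix with $z$ nonzero entries and row sums at most $1-\alpha$. Given $b$ and $\xi\in(0,1)$, a randomized algorithm running in time $(k+z)\,\mathrm{polylog}(2k/(\alpha\xi))$ finds, with constant probability, a vector $y$ with $\|b-(I-B)y\|_2\le\xi\|b\|_2$.*

For the second, take a finite Markov chain in which every state can reach an absorbing state. A *forest* chooses one outgoing edge at each non-absorbing state, without forming a cycle. The *random forest* has probability proportional to the product of the transition probabilities of its edges.

**Fact 2** (Wilson [19]). *In the random forest, the path from $u$ is distributed as the loop erasure of the chain started at $u$. In particular, its last edge is distributed as the edge through which that chain is absorbed.*

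## 5. A Recurrence for the Error

Fix the target $v$ and put $x(u)=\pi(u,v)$. Let $A(u,w)=(1-\alpha)/|\mathrm{OUT}(u)|$ for $(u,w)\in E$, and $A(u,w)=0$ otherwise. Then $x=\alpha\mathbf 1_v+Ax$. Let $\Gamma=\sum_{k\ge0}A^k$, so that $\Gamma(u,w)$ is the expected number of visits to $w$ by a walk from $u$.

For an estimate $s\ge0$, define the *residual* $r=\alpha\mathbf 1_v+As-s$ and the *error* $e=x-s$. They satisfy
$$e=r+Ae,\qquad\text{that is,}\qquad e=\Gamma r.\tag{2}$$
So $e(u)$ is the expected sum of $r$ along a walk from $u$. If $r\ge0$, then $0\le r\le e\le x$.

**Lemma 1.** *Given $S\subseteq V$ and $\eta\in[\epsilon/4,1]$, we can compute in expected time $\tilde O(1+\mathrm{vol}(S))$ an estimate $s\ge0$ supported on $S$, together with its residual $r$. The residual is always nonnegative and has at most $1+\mathrm{vol}(S)$ nonzero entries, and*
$$\|e\|_\infty\le\eta+\mu,\qquad\text{where }\mu=\max_{u\notin S}x(u)\quad(\mu=0\text{ if }S=V).$$

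*Proof.* Read the in-neighbors of the nodes of $S$, and their out-degrees. This gives the principal submatrix $A_S$, and it lets us compute the residual of any vector supported on $S$. Such a residual vanishes outside $v$, $S$ and the in-neighbors of $S$.

Let $b$ be $\alpha\mathbf 1_v$ restricted to $S$. Repeat Fact 1 until $\|b-(I-A_S)y\|_\infty\le\alpha\eta/2$. Put $y'=y-\frac\eta2\mathbf 1$, and let $s=\max\{y',0\}$ on $S$. Note that
$$(I-A_S)\mathbf 1=\alpha\mathbf 1+A_{S,V\setminus S}\mathbf 1.$$
Hence $(I-A_S)y'\le b$, and so $y'\le b+A_Sy'\le b+A_Ss$. The right side is nonnegative, so it is also at least $s$. Thus $r\ge0$ on $S$. Outside $S$ we have $r=\alpha\mathbf 1_v+As\ge0$.

The same identity gives
$$(I-A_S)(x|_S-y)\le\tfrac{\alpha\eta}2\mathbf 1+\mu A_{S,V\setminus S}\mathbf 1\le\left(\tfrac\eta2+\mu\right)(I-A_S)\mathbf 1.$$
Since $(I-A_S)^{-1}$ is nonnegative, $x|_S-y\le\eta/2+\mu$. Therefore $e\le\eta+\mu$ on $S$. Outside $S$ we have $e=x\le\mu$. ∎

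## 6. The Halving Algorithm

The algorithm takes a stopping threshold $\theta\ge\epsilon$. It calls a randomized procedure $\mathrm{Find}(r,M)$, which returns a set of nodes and must have the following property.

**(F)** If $r\ge0$ and $\|\Gamma r\|_\infty\le M$, then with probability at least $1-\epsilon/(2n)$ the returned set contains every $u$ with $(\Gamma r)(u)\ge M/4$.

> **Algorithm 1.** Halving the error.
>
> 1. Set $S=\emptyset$, $s=0$, $r=\alpha\mathbf 1_v$ and $M=1$.
> 2. While $M>\theta$:
>    - add the nodes of $\mathrm{Find}(r,M)$ to $S$, using fresh randomness;
>    - recompute $s$ and $r$ by Lemma 1 with $\eta=M/4$;
>    - halve $M$.
> 3. Return $s$ and $r$.

### 6.1 Error Analysis

**Theorem 1** (Correctness). *Algorithm 1 always maintains $0\le r\le e\le x$. If Find satisfies (F), then with probability at least $1-1/(2n)$ it ends with $\|e\|_\infty\le\theta$.*

*Proof.* The first claim follows from Lemma 1 and (2). For the second, we show that $\|e\|_\infty\le M$ as long as Find has not failed. This holds initially because $x\le1$.

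Consider a round in which Find succeeds. A node $u$ that is still outside $S$ had $s(u)=0$ before the round, so $x(u)=e(u)<M/4$. By Lemma 1, the new error is at most $M/2$. There are at most $\lceil\log_2(1/\epsilon)\rceil\le1/\epsilon$ rounds, and a union bound finishes the proof. ∎

### 6.2 Sampling One Tree of a Random Forest

Given a sparse vector $\rho:V\to[0,1/2]$, define a Markov chain on $V$ and two absorbing states $\top$ and $\bot$ by
$$Q(u,\top)=\rho(u),\qquad Q(u,\bot)=(1-\rho(u))\alpha,\qquad Q(u,w)=(1-\rho(u))A(u,w).$$
Let $h(u)$ be the probability of absorption at $\top$ from $u$. With vectors multiplied entrywise, $h=\rho+(1-\rho)Ah$, so $h=\Gamma\bigl(\rho\,(1-Ah)\bigr)$. This gives first the upper and then the lower bound in
$$(1-\|\Gamma\rho\|_\infty)\,\Gamma\rho\ \le\ h\ \le\ \Gamma\rho.\tag{3}$$

By Fact 2, $u$ lies in the tree of $\top$ in the random forest with probability $h(u)$. When $\rho$ is proportional to $r$, this tree therefore tends to contain the nodes of large error.

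We will grow the tree backwards, one edge at a time. Deciding an edge by running the chain takes up to about $1/\alpha$ steps, and doing so for every edge would bring back the product $d/\alpha$. The next lemma makes that cost proportional to the probability of accepting the edge.

**Lemma 2.** *Suppose every non-absorbing state of a finite chain moves to the absorbing state $\bot$ with probability at least $\beta$. Let $f$ be an edge from a state $y$ to an absorbing state other than $\bot$, with known transition probability $p_0>0$. Let $p$ be the probability that the chain started at $y$ is absorbed through $f$.*

*For $\delta\in(0,1/2)$ and $\Lambda=\lceil\log_2(1/\delta)\rceil$, we can flip a coin whose probability of heads lies in $[p-\delta,p]$, using an expected*
$$O\left(\Lambda+\frac p\beta\,\Lambda^2\log\frac{2\Lambda}\beta\right)$$
*steps of the chain and other operations.*

*Proof.* If $p_0>1/2$, run the chain. This takes an expected $1/\beta\le2p/\beta$ steps at most. Assume from now on that $p_0\le1/2$.

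An *excursion* starts at $y$, takes a first edge conditioned not to be $f$, and ends when it returns to $y$ or is absorbed. The conditioning costs at most two attempts in expectation. Let $q$ be the probability of returning, let $g=1/(1-q)$, and let $\tau$ be the length of an excursion. Every step is absorbed with probability at least $\beta$, so
$$\beta\,\mathbb E\tau\le1-q.\tag{4}$$
Splitting according to the number of returns gives
$$p=\sum_{j\ge0}p_0(1-p_0)^jq^j=\frac{p_0}{1-q+p_0q}\ge\frac12\min\{1,p_0g\}.\tag{5}$$

*The procedure.* Draw $j\ge0$ with probability $p_0(1-p_0)^j$. The *full test* runs up to $j$ excursions, stops at the first one that is absorbed, and reports heads if all $j$ return. It reports heads with probability $q^j$. By Wald's identity and (4), its expected length is at most $g\,\mathbb E\tau\le1/\beta$.

We run the full test only if a cheaper test is passed first. Put $k=\lfloor j/(4\Lambda)\rfloor$.

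- If $k=0$, run the full test.
- If $k>1/\beta$, report tails. This is the case $j\ge j_0$, where $j_0=4\Lambda(\lfloor1/\beta\rfloor+1)$.
- Otherwise run $\Lambda$ independent *trials*. A trial runs $k$ excursions. It passes if they all return and, for each $i\le k$, the first $i$ have total length at most $i/(\beta k)$. It is abandoned as soon as one of these conditions is violated. If some trial passes, run the full test with fresh randomness. If none does, report tails.

*Bias.* We show that, given $j$, the probability of heads lies in $[q^j-\delta,q^j]$. The upper bound is clear, and so is the case $k=0$.

If $(1-q)k>1/4$, then $q^j\le\exp(-4\Lambda k(1-q))\le\delta$, and there is nothing to prove. This covers $k>1/\beta$, since $1-q\ge\beta$.

Suppose that $k\ge1$ and $(1-q)k\le1/4$. Some excursion of a trial is absorbed with probability at most $1/4$. The running averages of independent copies of $\tau$ form a reverse martingale. By Doob's inequality and (4), one of them exceeds $1/(\beta k)$ with probability at most $\beta k\,\mathbb E\tau\le1/4$. So each trial passes with probability at least $1/2$, and all of them fail with probability at most $\delta$.

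*Cost.* A trial that begins $i$ excursions takes at most $1+i/(\beta k)$ steps, and the expected value of $i$ is at most $\min\{k,g\}$. It passes with probability at most $q^k\le\min\{1,g/k\}$. We have $j+1\le8\Lambda k$ if $k\ge1$, and $j+1\le4\Lambda$ if $k=0$. Thus the expected cost, given any $j<j_0$, is
$$O\left(\Lambda+\frac{\Lambda^2}\beta\min\left\{1,\frac g{j+1}\right\}\right).$$
Finally, by (5),
$$\sum_{j<j_0}p_0(1-p_0)^j\min\left\{1,\frac g{j+1}\right\}\le\min\{1,\ p_0g(1+\ln j_0)\}\le2p(1+\ln j_0).\qquad∎$$

The sampler keeps a set $T$ of nodes known to lie in the tree of $\top$, and a set of rejected edges. The *current chain* is obtained from $Q$ by making the nodes of $T$ absorbing and turning each rejected edge into a loop at its tail. One step of this chain can be simulated in time $O(\log n)$. We fix
$$\beta=\frac\alpha2,\qquad\zeta=\frac{\alpha}{100n^3},\qquad\delta=\frac{\zeta}{2n^2}.$$

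> **Algorithm 2.** Sampling the tree of $\top$.
>
> 1. Set $T=\emptyset$. Put the edges $(y,\top)$ with $\rho(y)>0$ in a queue.
> 2. While the queue is not empty, remove its first edge $f=(y,z)$. If $y\notin T$, flip the coin of Lemma 2 for $f$ in the current chain:
>    - on heads, accept $f$, add $y$ to $T$, and append the edges of $G$ entering $y$ to the queue;
>    - on tails, reject $f$.
> 3. Return $T$.

**Lemma 3.** *Algorithm 2 satisfies $|\Pr[u\in T]-h(u)|\le\zeta$ for all $u$. Its expected time is*
$$\tilde O\Bigl(1+|\mathrm{supp}\,\rho|+\sum_u\bigl(|\mathrm{IN}(u)|+\tfrac1\alpha\bigr)h(u)\Bigr).$$

*Proof.* First suppose the coins are exact. Condition the random forest of $Q$ on containing the accepted edges and avoiding the rejected ones. The accepted edges join every node of $T$ to $\top$. The remaining choices therefore form a forest rooted at $T\cup\{\top,\bot\}$ that avoids the rejected edges, with probability proportional to the product of its transition probabilities. Loops never occur in a forest, so this is the random forest of the current chain.

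The head of $f=(y,z)$ is absorbing in that chain. Hence $f$ is in the forest exactly when it is the last edge of the path from $y$. By Fact 2, this has the probability $p$ of Lemma 2. So the algorithm reveals edges of the random forest with the correct conditional probabilities. At the end, every edge entering $T\cup\{\top\}$ from outside has been rejected. Thus $T\cup\{\top\}$ is the whole tree of $\top$, and $\Pr[u\in T]=h(u)$.

There are at most $m+n\le2n^2$ coins. The actual run can therefore be coupled with the exact one so that they differ with probability at most $\zeta$.

In the actual run, the expected cost of a coin given the past is $\tilde O(1+\Pr[\text{heads}]/\alpha)$, because $p\le\Pr[\text{heads}]+\delta$ and $\delta\le\beta$. At most $|\mathrm{supp}\,\rho|+\mathrm{vol}(T)$ edges enter the queue, and the number of heads is $|T|$. The expected time is thus
$$\tilde O\bigl(1+|\mathrm{supp}\,\rho|+\mathbb E\,\mathrm{vol}(T)+\mathbb E|T|/\alpha\bigr).$$
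Now use $\Pr[u\in T]\le h(u)+\zeta$ and $\zeta(m+n/\alpha)\le1$. ∎

### 6.3 Parameterized and Average Running Time

**Theorem 2.** *There is an algorithm without preprocessing that, for every graph and target $v$, is correct with probability at least $1-1/n$ and runs in expected time*
$$\tilde O\left(1+\sum_u\Bigl(|\mathrm{IN}(u)|+\frac1\alpha\Bigr)\min\Bigl\{1,\frac{\pi(u,v)}\epsilon\Bigr\}\right).\tag{6}$$
*For a uniformly random target, its expected time is $\tilde O((d+1/\alpha)/\epsilon)$.*

*Proof.* Let $\mathrm{Find}(r,M)$ return the union of $\lceil20\ln(2n^2/\epsilon)\rceil$ independent runs of Algorithm 2 with $\rho=\min\{1/2,\ r/(2M)\}$.

Suppose $e=\Gamma r$ is at most $M$. Then $r\le M$, so $\rho=r/(2M)$, and (3) gives $h\ge e/(4M)$. A node with $e(u)\ge M/4$ is in each tree with probability at least $1/16-\zeta\ge1/20$. A union bound over the nodes gives (F), so Theorem 1 applies.

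In every round, even after a failure, $h\le\Gamma\rho\le x/(2M)$ and $M>\theta$. Hence $h\le\min\{1,x/\theta\}$. By Lemma 3, the expected volume of the final set $S$ is bounded by (6), with $\theta$ in place of $\epsilon$. This volume also bounds $|\mathrm{supp}\,\rho|-1$ in every round. Lemmas 1 and 3 now bound the expected time of each of the $O(\log(2/\epsilon))$ rounds by the same expression.

By (1), the average over $v$ is
$$\tilde O\bigl(1+(d+1/\alpha)/\theta\bigr).\tag{7}$$
Taking $\theta=\epsilon$ proves the theorem. ∎

## 7. The Stored Walk Algorithm

The remaining term $1/\alpha$ is the cost of simulating walks, so we now simulate them in advance. Equation (2) involves every node that a walk visits, and storing a walk from each node directly can take space $n/\alpha$. We avoid this by letting walks share their later parts.

### 7.1 Building the Index

Let $J=\lceil\log_2(1/\alpha)\rceil$. One *copy* is built as follows.

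1. Give each node an independent level $\lambda(u)\in\{0,\dots,J\}$, with $\Pr[\lambda(u)\ge j]=2^{-j}$.
2. From each node $u$, run an independent walk until it stops or reaches a node of level greater than $\lambda(u)$. That node, if there is one, is the *parent* of $u$.
3. The *segment* of $u$ consists of the visits made before reaching the parent, or of the whole walk if there is no parent. For each distinct node in the segment, store one record with its number of visits.

Levels increase strictly along parent pointers, so the pointers form a forest.

**Lemma 4.** *For every $u$, the segments of $u$ and of its successive ancestors together are distributed as a walk from $u$. A copy has at most $n(J+1)$ records in expectation, and it is built in expected time $\tilde O(n/\alpha)$.*

*Proof.* Fix the levels. Each segment is cut at a stopping time. The next one starts at the node just reached. It is independent of the earlier segments, since those belong to nodes of lower level. The first claim follows from the strong Markov property.

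To bound the size, suppose $\lambda(u)=j<J$. Reveal the complete walk from $u$ first, and then the levels of its other nodes in order of first visit. Each of these levels exceeds $j$ independently with probability $2^{-j-1}$. So the segment has at most $2^{j+1}$ distinct nodes in expectation, including $u$, while $\Pr[\lambda(u)=j]=2^{-j-1}$.

If $\lambda(u)=J$, which has probability $2^{-J}$, the expected length of the segment is $1/\alpha\le2^J$. Thus each of the $J+1$ levels contributes at most one expected record per node. The construction runs $n$ walks, each of expected length at most $1/\alpha$. ∎

A *batch* consists of $B$ independent copies. We store the child lists of their forests. For each node $y$, we store the records of $y$ from all $B$ copies in one array, with prefix sums of their visit counts. Let $C_y$ be the total of these counts.

### 7.2 Error Analysis

> **Algorithm 3.** $\mathrm{Count}(r,M)$ on a batch.
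>
> 1. For each $y$ with $r(y)>0$, draw a Poisson number of *marks* with mean $C_y\,r(y)/M$. Place each mark on one of the $C_y$ stored visits to $y$, chosen uniformly.
> 2. For each mark on the segment of a node $w$, add one to a counter $N(u)$ for every $u$ in the subtree of $w$ in that copy, including $w$.
> 3. Return the nonzero counters.

**Lemma 5.** *Let $r\ge0$ be chosen independently of the batch, and let $e=\Gamma r$. Then $\mathbb EN(u)=Be(u)/M$, and Algorithm 3 takes expected time*
$$\tilde O\Bigl(1+|\mathrm{supp}\,r|+\frac BM\sum_ue(u)\Bigr).$$
*There is an absolute constant $c>0$ such that, if $\|e\|_\infty\le M$ and $0<\eta\le1$, then*
$$\Pr\left[\left|\frac{N(u)}B-\frac{e(u)}M\right|>\eta\right]\le2\exp(-cB\eta^2).$$

*Proof.* By Poisson splitting, each stored visit to $y$ receives an independent Poisson number of marks with mean $a(y)=r(y)/M$. By Lemma 4, $N(u)$ is a sum of $B$ independent copies of a variable $N'$ with the following law. Take a walk $X_0,X_1,\dots$ from $u$, put $Z=\sum_ia(X_i)$, and let $N'$ be Poisson with mean $Z$. By (2), $\mathbb EN'=\mathbb EZ=e(u)/M$.

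A Poisson variable can be drawn in time proportional to one plus its value, and a mark is placed by binary search. Every mark increases at least one counter. So the time is $\tilde O(1+|\mathrm{supp}\,r|+\sum_uN(u))$.

For the tail bound we use the standard moment argument of Khasminskii. Treating terms after the walk stops as zero,
$$Z^k\le k!\sum_{i_1\le\dots\le i_k}a(X_{i_1})\cdots a(X_{i_k}).$$
Given the walk up to time $i_{k-1}$, the sum of $a(X_{i_k})$ over $i_k\ge i_{k-1}$ has expectation $e(X_{i_{k-1}})/M\le1$. Removing the indices one at a time gives $\mathbb EZ^k\le k!$. Therefore
$$\mathbb E(3/2)^{N'}=\mathbb E\exp(Z/2)\le2.$$
Bernstein's inequality for sums of independent subexponential variables gives the claim. ∎

### 7.3 Average Running Time

**Theorem 3.** *Let a graph, a teleport probability $\alpha$ and a number $K\in[1,d]$ be given. In expected time $\tilde O(nK/\alpha)$ we can build an index of expected size $\tilde O(nK)$, independent of $\epsilon$, with the following properties.*

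*For every target and every $\epsilon\in(0,1)$ chosen independently of the index, the query algorithm is correct with probability at least $1-1/n$. For a uniformly random target, its expected time is*
$$\tilde O\left(\frac d{\sqrt K\,\epsilon}\right).$$
*Probabilities and expectations include the randomness of the index.*

*Proof.* Let $C$ be a large constant. The index has $\lceil2\log_2n\rceil$ small batches of $\lceil C\ln n\rceil$ copies each, and one large batch of $B=\lceil CK\ln n\rceil$ copies. Lemma 4 gives its size and construction time.

If $\epsilon<1/n^2$, apply Lemma 1 with $S=V$ and $\eta=\epsilon$. This takes time $\tilde O(m)\le\tilde O(1/\epsilon)$, which is within the bound. Assume now that $\epsilon\ge1/n^2$, and put $\theta=\sqrt K\epsilon$.

*First phase.* Run Algorithm 1 with threshold $\theta$. In round $i$, let Find run $\mathrm{Count}(r,M)$ on the $i$th small batch and return $\{u:N(u)>0\}$. There are enough batches, and the residual given to each is independent of it. Lemma 5 with $\eta=1/8$ gives (F).

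In every round, $\Pr[N(u)>0]\le\mathbb EN(u)=O(x(u)\log n/\theta)$. By Lemmas 1 and 5, both the expected final volume of $S$ and the expected time of this phase are
$$\tilde O\Bigl(1+\frac1\theta\sum_u(1+|\mathrm{IN}(u)|)\,x(u)\Bigr).$$

*Second phase.* Run $\mathrm{Count}(r,\theta)$ on the large batch, and output $s+\theta N/B$. By Theorem 1, $\|e\|_\infty\le\theta$ except with probability $1/(2n)$. In that case, apply Lemma 5 with $\eta=1/\sqrt K$. Except with probability $1/(2n)$, it gives $|\theta N(u)/B-e(u)|\le\epsilon$ for all $u$, and the output is correct.

Apart from reading $r$, which the first phase pays for, the second phase takes expected time $\tilde O(1+K\sum_ux(u)/\theta)$. By (1), the two phases together take average time
$$\tilde O\bigl(1+(d+K)/\theta\bigr)=\tilde O\bigl(d/(\sqrt K\epsilon)\bigr).\qquad∎$$

## 8. Lower Bounds

We now show that Theorem 2 is tight, so that the dependence on $\alpha$ in Theorem 3 requires preprocessing. Part (a) below is known for constant $\alpha$ [4], and we include a short proof by an edge swap in the style of that paper. Part (b) is the new bound.

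**Theorem 4.** *Let $\alpha\le1/2$, $\epsilon\le1/20$ and $L=\log_2(1/(\alpha\epsilon))$. Consider any randomized algorithm that accesses the graph only through queries and is correct with probability at least $2/3$ on every graph and target.*

*(a) For every integer $d\ge2$, there is a graph with $O(d/\epsilon)$ nodes and average degree at most $d$ on which it makes $\Omega(d/\epsilon)$ expected queries for a uniformly random target.*

*(b) If $\alpha L\le1/32$, there is a graph with $\mathrm{poly}(1/(\alpha\epsilon))$ nodes and out-degrees at most $2$ on which it makes $\Omega(1/(\alpha\epsilon L^2))$ expected queries for a uniformly random target. This holds even if in-neighbor lists are sorted by out-degree.*

If the condition in (b) fails, then $1/\alpha<32L$, and (a) alone matches Theorem 2 up to logarithms.

*Proof.* Both parts use the same observation. Fix $G$ and $v$. Let $G'$ be a random graph with the same nodes and the same number of edges, such that:

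- some node $u$ always has $|\pi_G(u,v)-\pi_{G'}(u,v)|>2\epsilon$;
- each fixed query has different answers in $G$ and $G'$ with probability at most $\eta$.

Run the algorithm on both graphs with the same coins. With probability at least $1/3$ both outputs are correct, and then they differ. They can differ only if some query of the run on $G$ is answered differently in $G'$. That run is independent of $G'$, so it makes at least $1/(3\eta)$ queries in expectation.

**(a)** Let $k=\lfloor1/(20\epsilon)\rfloor$. Take $d$ blocks. In each block, $k$ entry nodes point to a hub, and the hub points to $k$ sinks with self-loops. Add $d$ nodes that point to all $dk$ entry nodes, and $dk$ idle nodes that have only a self-loop. Then $n=3dk+2d$ and $m=dk(d+4)\le dn$. At least a fifth of the nodes are sinks.

Let $v$ be a sink. Choose uniformly one of the $dk$ edges $(w,a)$ into an entry node of its block, and choose a uniform idle node $u$. Replace $(w,a)$ and $(u,u)$ by $(w,u)$ and $(u,a)$, in the same list positions. Degrees do not change, and each list entry changes with probability at most $1/(dk)$. The value $\pi(u,v)$ rises from $0$ to $(1-\alpha)^3/k>2\epsilon$. So each sink costs $\Omega(dk)$ queries.

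**(b)** Let $\ell=2^I$ be the largest power of two that is at most $1/(8\alpha L)$. Then $\ell\ge4$. Define $H$ so that $2^{H-I}$ is the largest power of two that is at most $1/(10\epsilon)$. We have
$$2\le I\le H\le L,\qquad\alpha H\ell\le\tfrac18,\qquad2^H=\Omega\bigl(1/(\alpha\epsilon L)\bigr).$$

*The graph.* Start with $\ell$ butterfly networks. Their nodes are $(k,j,b)$, where $1\le k\le\ell$, the *height* $j$ is in $\{0,\dots,H\}$, and $b\in\{0,1\}^H$. For $j\ge1$, the node $(k,j,b)$ points to $(k,j-1,b)$ and to $(k,j-1,b')$, where $b'$ is $b$ with bit $j$ flipped. There is at most one path between any two nodes.

Let $D=2^H(\ell4^H)^2$, and give each butterfly edge $f$ a shift $\sigma(f)\in\mathbb Z_D$, to be chosen below. Replace each node $w$ by $D$ nodes $(w,z)$ with $z\in\mathbb Z_D$. Replace each edge $f=(w,w')$ by the $D$ edges from $(w,z)$ to $(w',z+\sigma(f))$.

For each pair $(b,z)$, add a *track*. This is a directed path on $2\ell+1$ nodes. Its first $\ell$ nodes are $(1,0,b,z),\dots,(\ell,0,b,z)$, and the others are new. Its last node is a sink with a self-loop. The sinks make up a fraction $1/(\ell H+2\ell+1)$ of all nodes.

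Fix a sink $v$, on the track $(b^*,z^*)$. Call the nodes of positive height that can reach $v$ its *ancestors*. They form complete binary trees above the first $\ell$ nodes of that track, so there are $\ell2^j$ of them at height $j$. Each ancestor has one *main* edge, leading towards $v$, and one *side* edge. A *detour* is a path that starts with the side edge of an ancestor and descends to height $0$. There are at most $\ell4^H$ detours.

*Choosing the shifts.* We claim that the shifts can be chosen so that, for every sink, distinct detours end on distinct tracks, none of which is the track of that sink.

If a detour starts at height $j$ and ends on the track $(b,z)$, then $j$ is the highest bit in which $b$ differs from $b^*$. In particular, $b\ne b^*$. Also, $z-z^*$ is the sum of the shifts along the detour, minus the sum along the main path from its first node.

Take two distinct detours with the same final $b$. They start at the same height, and at different butterfly nodes, since butterfly paths are unique. So the side edge of the first occurs exactly once in the difference of their two sums. With independent uniform shifts, the two detours end on the same track with probability $1/D$. This event does not depend on $z^*$. A union bound over $b^*$ and over pairs of detours proves the claim.

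*The perturbation.* Choose a uniform ancestor $u$ of height $H$, and let $u=w_1,w_2,\dots$ be its main path. For each $i\le I$ and each detour starting at $w_i$, choose uniformly one of the first $2^i$ track edges after the end of the detour. Redirect that edge to $u$. This gives $G'$. Each track has at most one redirected edge, and the track of $v$ has none.

In $G$ we have $\pi(u,v)\le2^{-H}$. In $G'$, a walk from $u$ reaches $v$ without returning to $u$ with probability at least
$$2^{-H}(1-\alpha)^{H+2\ell}\ge\tfrac34\,2^{-H}.$$
If we ignore stopping, the walk first leaves the main path at $w_i$ with probability $2^{-i}$. For $i\le I$, it is then back at $u$ within $H+2^i$ steps of its start. So the probability that the walk never returns is at most
$$2^{-I}+\sum_{i=1}^I2^{-i}\alpha(H+2^i)\le\frac1\ell+2\alpha H\le\frac5{4\ell}.$$
A walk that reaches $v$ ends there, so $\pi_{G'}(u,v)$ is the ratio of these two probabilities. It is therefore at least $\frac35\ell2^{-H}$. The value has increased by at least $(\frac35-\frac14)\ell2^{-H}\ge3.5\epsilon$.

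*Detecting the perturbation.* Out-degrees do not change. The only lists that change belong to $u$ and to the original endpoints of the redirected edges. This remains true if lists are sorted by out-degree, with ties broken by name.

A fixed node is $u$ with probability at most $1/(\ell2^H)$. A fixed track is the end of at most one detour. If that detour starts at height $H-i+1$ with $i\le I$, then its first node is $w_i$ with probability $1/(\ell2^{H-i+1})$. Given this, a fixed node of the track is an endpoint of the chosen edge with probability at most $2/2^i$. So we may take $\eta=1/(\ell2^H)$.

Each sink therefore costs $\Omega(\ell2^H)$ queries. The average over all targets is $\Omega(2^H/H)=\Omega(1/(\alpha\epsilon L^2))$. ∎

## Appendix A. Average Running Time for Sorted Lists

Suppose there is no index, but each in-neighbor list is sorted by out-degree, with ties broken by name. This is the setting of [17], and the sorting takes time $O(m)$.

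**Theorem 5.** *With sorted lists, there is an algorithm that is correct with probability at least $1-1/n$ for every target. For a uniformly random target, its expected time is*
$$\tilde O\left(\frac1\epsilon\left(\sqrt{\frac d\alpha}+\frac1\alpha\right)\right).$$

*Proof.* Let $K=\max\{1,\alpha d\}\le n$ and $\theta=\sqrt K\epsilon$. The claimed time is $\tilde O(\sqrt K/(\alpha\epsilon))$. First run the algorithm of Theorem 2 with threshold $\theta$. By (7), its average time is within this bound.

Put $W=4K\epsilon$ and $\rho=\min\{1/2,\ r/W\}$. Sample $R=\lceil CK^{3/2}\ln n\rceil$ independent trees with Algorithm 2, where $C$ is a large constant. Let $\hat h(u)$ be the fraction of them that contain $u$, and output $s+W\hat h$.

*Error.* Except with probability $1/(2n)$, we have $\|e\|_\infty\le\theta$. Then $\rho=r/W$ and $\|\Gamma\rho\|_\infty\le1/(4\sqrt K)$, so (3) gives $0\le e-Wh\le\epsilon/4$. Lemma 3 gives $W|\mathbb E\hat h(u)-h(u)|\le W\zeta\le\epsilon/4$.

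Since $\mathbb E\hat h(u)\le1/\sqrt K$, Bernstein's inequality shows that $|\hat h(u)-\mathbb E\hat h(u)|\le1/(8K)$ for all $u$, except with probability $1/(2n)$. This adds at most $\epsilon/2$ to the error, so the output is correct.

*Skipping edges.* It remains to sample the trees without reading whole lists. For an undecided edge $f$, the law of the variable $j$ in Lemma 2 depends only on $Q(f)$. So $j$ may be drawn in advance, independently for each tree and edge. Call $f$ *live* if $Q(f)>1/2$ or $j<j_0$. This has probability at most $\min\{1,j_0Q(f)\}$, where $j_0=\tilde O(1/\alpha)$.

An edge that is not live is rejected without simulation, so we need not touch it. Edges are processed in the order in which their heads joined the tree, and then by the out-degree and name of their tails. When a simulated walk meets an edge into $T\cup\{\top\}$, that edge has been rejected exactly when it precedes the current edge in this order.

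We list the live edges entering a node by the standard method for sorted probabilities [5]. If $u_i$ is its $i$th in-neighbor, the $i$th edge is live with probability at most
$$a_i=\min\{1,\ j_0(1-\alpha)/|\mathrm{OUT}(u_i)|\},$$
and $a_i$ is nonincreasing. In each block of positions $[2^k,2^{k+1})$, select positions independently with probability $a_{2^k}$, using geometric jumps. Thin the selected positions to their exact probabilities, and draw $j$ conditioned on the edge being live. The expected work is $O(\log n+\sum_ia_i)$.

*Time.* Summed over the nodes of one tree, the quantities $\sum_ia_i$ have expectation at most
$$j_0\Bigl(\sum_u(Ah)(u)+n\zeta\Bigr)\le j_0\Bigl(2\sum_uh(u)+n\zeta\Bigr),$$
because $h\ge(1-\rho)Ah\ge Ah/2$.

For each edge $(y,\top)$, use geometric jumps across the $R$ trees to list the trees in which it is live. Since $\rho\le h$, this takes expected time $\tilde O(|\mathrm{supp}\,r|+Rj_0\sum_uh(u))$ in all. A tree with no such edge is empty and is skipped.

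The additive term $\Lambda$ in Lemma 2 is now paid only for live edges. As in Lemma 3, the other term sums to $\tilde O((\mathbb E|T|+\zeta)/\alpha)$ per tree. The expected time for all the trees is therefore
$$\tilde O\Bigl(1+|\mathrm{supp}\,r|+\frac R\alpha\Bigl(\sum_uh(u)+n\zeta\Bigr)\Bigr).$$
The first phase pays for $|\mathrm{supp}\,r|$, and $Rn\zeta/\alpha=\tilde O(1)$. Finally, $h\le x/W$ always holds. By (1), the remaining term has average $\tilde O(R/(\alpha W))=\tilde O(\sqrt K/(\alpha\epsilon))$. ∎
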